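# Existence of Weak Learners for Quantum AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for quantum AdaBoost assume that some circuit beats random guessing in every round. We ask when such a circuit exists, for pure $N$-qubit data and classifiers that report the sign of an expectation value. The answer depends on the spectrum of the measured observable. With the usual Pauli-$Z$ readout, we characterize the tasks on which every unitary circuit has error exactly $1/2$. They include telling an unentangled qubit from a maximally entangled one. In contrast, an indefinite observable with at least three distinct eigenvalues beats guessing whenever any rule does. If the classes are at trace distance $\Delta$, its advantage is at least of order $\Delta^{2^N-1/2}$, and this exponent is optimal. Finally, depolarizing, phase-damping and amplitude-damping gate noise each let a circuit emulate such an observable. Noisy circuits therefore supply weak learners for tasks on which noiseless circuits supply none.

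## I. Introduction

Boosting builds an accurate predictor from classifiers that are only slightly better than a coin toss [1]. Its guarantees are expressed through the *edge*, the amount by which a base classifier beats guessing on a reweighted sample. Once the edge is given, the worst-case prediction error of AdaBoost is known up to constants [2]. Whether there is an edge at all depends on the base class. Alon, Gonen, Hazan and Moran studied this question for classical base classes and connected it to discrepancy theory [3].

Variational quantum classifiers are natural candidates for boosting. Li et al. observed that boosting reduces the effect of gate noise [4]. Wang, Wang, Qi and Dong [5] analyzed AdaBoost over the signs of Pauli-$Z$ expectation values, and found numerically that a boosted noisy circuit can overtake an unboosted noiseless one. Lukianenko et al. compared the cost of boosting with that of error cancellation [6]. The analyses in [5, 6] take a positive edge as a hypothesis. Known obstructions to this hypothesis concern models that are linear in the state or invariant under a symmetry [7, 8], or circuits with fixed Clifford entanglers [9]. They do not cover the sign of an expectation value after an arbitrary circuit.

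Here we ask when the hypothesis is true, and whether noise can decide it. The question is a case of the Pompeiu problem: do the integrals of a function over all congruent copies of a set determine the function? Our sets are bounded by Hermitian quadrics in complex projective space. In the plane, discs fail this property and noncircular ellipses have it [10]. On spheres and projective spaces, geodesic balls fail it for a countable dense set of radii [11, 12], and isoparametric tubes give further failures [13]. Brandolini et al. showed that the degree-$k$ harmonic component of a ball stays of order $1/k$ only for certain radii, all rational multiples of the diameter [14]. Our main technical result (Lemma 5) is that quadrics with three or more eigenvalues have no exceptional parameters: every component of degree $k\ge1$ has norm at least $c/k$.

Our negative results hold for every unitary ansatz on the data qubits. Our positive results use circuits that can reach every unitary. They concern the existence of a weak learner and do not address the cost of training it.

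Section II fixes the model. Section III treats observables with three or more eigenvalues. Section IV treats the Pauli readout, first without noise and then with it. Section V concludes, and the proofs follow in the appendices.

## II. Quantum Classifier and Weak Learning

### A. Quantum Classifier

Let $d=2^N$, and let $X$ be the set of pure states of $\mathbb C^d$, with the trace distance $\operatorname{dist}(\psi,\phi)=\sqrt{1-|\langle\psi|\phi\rangle|^2}$. A *readout* is a Hermitian matrix $O$ with both a positive and a negative eigenvalue. For a unitary $U$, put

$$q(\psi)=\langle\psi|O|\psi\rangle,\qquad h_U(\psi)=\operatorname{sgn}q(U\psi),$$

where $\operatorname{sgn}0=0$. The binary classifier of [5] has $O=Z_1$. The base class $\mathcal H_O$ consists of all $\pm h_U$ and the constants $\pm1$.

A *task* is a distribution of labeled states $(\psi,y)\in X\times\{\pm1\}$. It defines the signed measure $\mu(f)=\mathbb E[yf(\psi)]$. The *edge* of $h$ is $\mu(h)/2$. If ties are settled by a fair coin, the error of $h$ is $1/2$ minus its edge.

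A task is *informative* if $\mu\neq0$, that is, if some measurable rule beats guessing. It is *blind* for $O$ if it is informative but every member of $\mathcal H_O$ has edge zero. It is *$\Delta$-separated*, for $0<\Delta\le1$, if the supports of its two classes are at distance at least $\Delta$.

### B. Quantum AdaBoost

AdaBoost starts from uniform weights on an i.i.d. sample $(\psi_i,y_i)_{i=1}^n$. In round $t$ it selects a base classifier $h_t$ with no ties on the sample and weighted error $\epsilon_t=\frac12-\gamma_t<\frac12$. It sets $\alpha_t=\operatorname{artanh}(2\gamma_t)$, multiplies the $i$th weight by $e^{-\alpha_ty_ih_t(\psi_i)}$, and renormalizes. If $\epsilon_t=0$, it stops and returns $h_t$.

After $T$ rounds the output is the sign of $F=\sum_t\alpha_th_t$, with prediction error $R(F)=\mathbb P[yF(\psi)\le0]$. Multiplying the normalization factors gives

$$\frac1n\sum_{i}e^{-y_iF(\psi_i)}=\prod_t\frac1{\cosh\alpha_t}\le e^{-\sum_t\alpha_t\gamma_t}. \tag{1}$$

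The inequality uses $\log\cosh\alpha\ge\frac12\alpha\tanh\alpha$, which follows from the concavity of $\tanh$ on $[0,\infty)$.

## III. Learning Guarantee for Readouts with Three Eigenvalues

### A. Existence of Weak Learners

The results of this section are proved in Appendix B.

**Theorem 1.** *Let $O$ be a readout with at least three distinct eigenvalues.*

*(i) No task is blind for $O$.*

*(ii) There is $c_O>0$ such that on every $\Delta$-separated task, some $h\in\mathcal H_O$ has edge at least $c_O\Delta^{d-1/2}$. It can be chosen without ties on any given finite set.*

*(iii) For every sufficiently small $\Delta$ there is a $\Delta$-separated task on which, for every Hermitian $B$, the classifier $\operatorname{sgn}\langle\psi|B|\psi\rangle$ has edge at most $C_d\Delta^{d-1/2}\sqrt{\log(1/\Delta)}$.*

The simplest admissible readout is $Z_1+Z_2$. The classifiers in (iii) include all circuits with ancillas, noise and a trainable threshold. In the worst case, one fixed readout with three eigenvalues therefore matches all of them together, up to a factor of order $\sqrt{\log(1/\Delta)}$.

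### B. Learning Guarantee

Reweighting a $\Delta$-separated sample leaves it $\Delta$-separated, so Theorem 1 applies in every round.

**Corollary 1.** *Let $O$ be as in Theorem 1, let the task be $\Delta$-separated, and put $\gamma=c_O\Delta^{d-1/2}$. In every round there is a base classifier with $\gamma_t\ge\gamma$. With probability at least $1-\delta$, every run that selects such classifiers satisfies, for all $T$,*

$$R(F)\le e^{-\gamma^2T}+\frac{Cd}{\gamma\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}},$$

*where $C$ is an absolute constant.*

Some dependence on the task is needed in the middle term. Theorem 1 of [5] states the bound $e^{-2\sum_t\gamma_t^2}+O(\sqrt{K\log(7K)/n})$ for $K$ trainable gates and fixed $\delta$. Its proof treats the zero-one loss as Lipschitz, and the statement fails for $N=K=1$, as follows.

Take Bloch vectors at a uniform angle $\varphi$ in the $xz$-plane, labels $\operatorname{sgn}\cos2\varphi$, and classifiers $\operatorname{sgn}\cos(\varphi+\theta)$. Every ensemble changes sign under $\varphi\mapsto\varphi+\pi$, so $R(F)\ge1/2$. On a sample, almost surely, varying $\theta$ flips the predictions one at a time. The prediction vectors thus span $\mathbb R^n$ and are closed under negation. By compactness, the best edge has a positive lower bound over all weightings. For large $n$, with high probability no single classifier fits the sample, and selecting the best one in each round gives $\sum_t\gamma_t^2\to\infty$. Taking $n$ and then $T$ large contradicts the stated bound.

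## IV. Pauli Readout and the Advantage of Noise

### A. Blind Tasks

Let $V_k$ be the space of functions on $X$ given by harmonic polynomials that are homogeneous of degree $k$ in $\psi$ and of degree $k$ in $\bar\psi$. The next two results are proved in Appendix C.

**Theorem 2.** *Let $O=Z_1$.*

*(i) Every $h_U$ has edge zero if and only if $\mu$ vanishes on $V_k$ for all odd $k$. In that case the majority of any finite number of measurement shots also has edge zero, for every $U$.*

*(ii) Let $N\ge2$, and let the two classes be equally likely, with different distributions. The task is blind if both distributions are invariant under the local unitaries $\mathrm U(2)\otimes\mathrm U(d/2)$. It is also blind if both are invariant under the real orthogonal group.*

*(iii) The support of a blind task contains two orthogonal states. If a task is $\Delta$-separated and $|\langle\psi|\chi\rangle|\ge\Delta$ for all $\psi,\chi$ in its support, then some $h\in\mathcal H_O$ has edge at least $c_d\Delta^{d-1/2}$.*

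For an example of (ii), let one class be uniform over the states whose first qubit is unentangled with the rest. Let the other be uniform over the states in which it is maximally entangled. These classes are at distance $1/\sqrt2$, yet every circuit has error exactly $1/2$. A second example is uniformly random real states against uniformly random complex states.

In both examples the classes have the same average state, which rules out linear models [7, 8]. That fact does not explain Theorem 2, since by Theorem 1 the readout $Z_1+Z_2$ has a positive edge on both.

Part (iii) shows why experiments on images need not meet this obstruction. Amplitude encodings of nonnegative images overlap as soon as they share a nonzero pixel.

On a finite sample from a blind task, AdaBoost can still exploit fluctuations, but it does so more slowly as the sample grows.

**Corollary 2.** *On a blind task, with probability at least $1-\delta$, every run of AdaBoost satisfies, for all $T$,*

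$$\sum_{t=1}^T\gamma_t^2\le C\,\frac{T\,(d^2+\log(1/\delta))}{n}.$$

For fixed $d$ and $\delta$, the training bound $e^{-2\sum_t\gamma_t^2}$ therefore stays near $1$ until $T$ is of order $n$.

### B. Advantage of Noise

We use the noise model of [5]. Single-qubit gates are ideal. Every two-qubit gate $R_{ZZ}(\theta)=e^{-i\theta Z\otimes Z/2}$ is followed by a channel $\mathcal E$ on each of its two qubits. The classifier is the sign of the expectation of $Z_1$. The following is proved in Appendix D.

**Theorem 3.** *Let $N\ge2$. Let $\mathcal E$ be depolarizing or phase damping with rate $0<p<1$, or amplitude damping with rate $0<p<1/2$. Then noisy circuits of size bounded in terms of $N$ and $p$ realize exactly every $h_U$ for the readout $Z_1$. They also realize every $h_U$ for a readout with four distinct eigenvalues.*

Thus Theorem 1 and Corollary 1 apply to noisy circuits. On the entanglement task above, AdaBoost over noisy circuits can reach arbitrarily small error, while noiseless circuits offer no weak learner.

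The construction is deep and shrinks expectation values by a very large factor, so resolving their signs takes many shots. It is consistent with the sampling lower bounds for error mitigation [15]. In practice it is much cheaper to measure $Z_1+Z_2$.

## V. Conclusion

For pure-state data, the readout decides whether quantum AdaBoost always has a weak learner. A Pauli readout misses every even harmonic. Any readout with three distinct eigenvalues detects every positive degree and attains the optimal exponent of the edge. Gate noise can turn the first kind into the second.

We have not closed the $\sqrt{\log(1/\Delta)}$ gap, and we have not treated mixed data or the multi-class argmax rule. We also do not determine the prediction error of AdaBoost when it is run on the fluctuations of a blind task.

## Appendices

Appendix A collects the lemmas. Appendices B–D prove the theorems, and Appendix E proves Lemma 5. The constants $c,C>0$ may depend on $d$ and $O$, except in the proofs of the two corollaries, where they are absolute.

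### Appendix A: Technical Lemmas

We first recall the margin bound for voting classifiers. Here $\mathfrak R_n$ denotes Rademacher complexity.

**Lemma 1** (Corollary 7.5 in [16]). *Fix a class $\mathcal H$ of real functions and $\rho>0$. With probability at least $1-\delta$, every $f\in\operatorname{conv}\mathcal H$ satisfies*

$$R(f)\le\frac{\#\{i:y_if(\psi_i)\le\rho\}}n+\frac2\rho\,\mathfrak R_n(\mathcal H)+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

Each member of $\mathcal H_O$ is a difference of two indicators of homogeneous halfspaces in the $d^2$-dimensional space of Hermitian matrices. Dudley's bound for VC classes gives $\mathfrak R_n(\mathcal H_O)\le Cd/\sqrt n$ with $C$ absolute.

Give $X$ its invariant probability measure $d\psi$, and write $\langle f,g\rangle=\int f\bar g\,d\psi$. We use the following standard facts (see [17, Ch. 12]).

- $L^2(X)=\bigoplus_{k\ge0}V_k$, and the $V_k$ are irreducible and pairwise inequivalent under $\mathrm U(d)$.
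- Polynomials of bidegree $(k,k)$ restrict to elements of $V_0\oplus\dots\oplus V_k$.
- $\dim V_k\le Ck^{2d-3}$ for $k\ge1$.
- The suitably normalized Laplacian $L$ acts on $V_k$ as $k(k+d-1)$.

Let $P_k$ be the projection onto $V_k$, and let $\mu_k\in V_k$ represent the restriction of $\mu$ to $V_k$. For orthonormal $u,v\in\mathbb C^d$, the functions

$$e_{u,v}(\psi)=\langle u|\psi\rangle^k\langle\psi|v\rangle^k$$

are harmonic, and they span $V_k$ by irreducibility. Write $(d)_k=d(d+1)\cdots(d+k-1)$.

**Lemma 2.** *Let $z$ be a standard complex Gaussian vector in $\mathbb C^d$. For $k\ge0$ and real $s$,*

$$\mathbb E\big[e_{u,v}(z)e^{isq(z)}\big]=k!\,\frac{\langle u|(I-isO)^{-1}|v\rangle^k}{\det(I-isO)}. \tag{A1}$$

*For $k\ge1$, with $h_I=\operatorname{sgn}q$,*

$$\int h_I\,e_{u,v}\,d\psi=\frac{k!}{\pi i\,(d)_k}\int_{\mathbb R}\frac{\langle u|(I-isO)^{-1}|v\rangle^k}{\det(I-isO)}\,\frac{ds}s, \tag{A2}$$

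$$\langle e_{u,v},e_{u',v'}\rangle=\frac{k!^2}{(d)_{2k}}\,\langle u|u'\rangle^k\langle v'|v\rangle^k. \tag{A3}$$

*Proof.* For small real $w$, weighting by $e^{wq(z)}$ gives $\det(I-wO)^{-1}$ times a Gaussian law with covariance $(I-wO)^{-1}$. Wick's formula and analytic continuation to $w=is$ give (A1).

The direction of $z$ is uniform and independent of $|z|$, and $\mathbb E|z|^{2k}=(d)_k$. Also $\operatorname{sgn}t=\frac1{\pi i}\,\mathrm{p.v.}\!\int e^{ist}\,ds/s$, with uniformly bounded symmetric truncations. Dominated convergence gives (A2). Its integrand is bounded at $s=0$ because $u\perp v$.

Finally, (A3) is Wick's formula, in which all pairings containing $\langle u|v\rangle$ or $\langle v'|u'\rangle$ vanish. ∎

The next lemma computes the mean square edge of a Haar-random circuit.

**Lemma 3.** *The function $A(U)=\mu(h_U)$ satisfies*

$$\|A\|_2^2=\sum_{k\ge0}\frac{\|P_kh_I\|^2\,\|\mu_k\|^2}{\dim V_k}.$$

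*Proof.* Since $U\psi$ is uniform for each $\psi$, Jensen's inequality shows that $g\mapsto\mu(g(U\,\cdot))$ is a contraction from $L^2(X)$ to $L^2(\mathrm U(d))$. It sends $g\in V_k$ to the matrix coefficient $\langle g(U\,\cdot),\mu_k\rangle$. Schur orthogonality gives the formula. ∎

Separated labels extend to a function of controlled smoothness.

**Lemma 4.** *For a $\Delta$-separated task there is a smooth $f:X\to[-1,1]$ that equals the label on the support, vanishes at distance greater than $\Delta/3$ from the support, and satisfies*

$$\|f\|_*^2:=\sum_{k\ge1}k^{2d-1}\|P_kf\|^2\le C\Delta^{-(2d-1)}.$$

*Proof.* The map $\psi\mapsto\psi\psi^\dagger/\sqrt2$ embeds $X$ isometrically in the Hermitian matrices with the Frobenius norm. In that space, take the function equal to $\pm1$ on the $\Delta/6$-neighborhood of the class $\pm1$, and zero elsewhere. Convolve it with a smooth bump of radius $\Delta/6$, and restrict to $X$. Derivatives of order $j$ are $O(\Delta^{-j})$, so

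$$\sum_k k^{4d}\|P_kf\|^2\le\|L^df\|^2\le C\Delta^{-4d}.$$

Hölder's inequality, together with $\sum_k\|P_kf\|^2\le1$, gives the claim. ∎

The last lemma is the main one. It is proved in Appendix E.

**Lemma 5.** *If the readout $O$ has at least three distinct eigenvalues, then $\|P_kh_I\|\ge c/k$ for every $k\ge1$. If $O=Z_1$, the same bound holds for every odd $k$.*

### Appendix B: Proofs of Theorem 1 and Corollary 1

*Parts (i) and (ii).* The passage from harmonic components to an edge is dual to writing a smooth function as an average of threshold functions, as in [18]. Lemmas 3 and 5 give

$$\|A\|_2^2\ge c\sum_{k\ge1}k^{-(2d-1)}\|\mu_k\|^2.$$

The expansion of a smooth function converges uniformly. By Cauchy–Schwarz, every smooth $f$ with $P_0f=0$ therefore satisfies

$$|\mu(f)|\le C\,\|f\|_*\,\|A\|_2. \tag{B1}$$

If all edges vanish, then $A=0$ and $\mu(1)=0$, so $\mu=0$. This proves (i).

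For (ii), take $f$ from Lemma 4 and apply (B1) to $f-P_0f$:

$$1=\mu(f)\le|\mu(1)|+C\Delta^{-(d-1/2)}\|A\|_2.$$

If $|\mu(1)|\ge1/2$, a constant classifier has edge at least $1/4$. Otherwise $|A(U)|\ge\|A\|_2\ge c\Delta^{d-1/2}$ on a set of positive Haar measure. The unitaries that produce a tie at a given state form a null set, so (ii) follows.

*Part (iii).* We adapt the random construction used for upper bounds in geometric discrepancy [19]. Put $D=2d-2$. For an even integer $\ell$, take the states proportional to $(1,x)$, where

$$x\in\{1/\ell,2/\ell,\dots,1\}^D\subset\mathbb R^D=\mathbb C^{d-1}.$$

Their mutual distances are at least $c/\ell$. Choose the largest even $\ell$ with $c/\ell\ge\Delta$, and give the states equal weights. Split each grid line in the first coordinate direction into consecutive pairs. Give the two points of each pair opposite labels, in an order chosen independently at random.

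Fix $B$. On a grid line, $\operatorname{sgn}\langle\psi|B|\psi\rangle$ is the sign of a real polynomial of degree at most two. It therefore differs between the two points of at most two pairs. Hence $\sum y\operatorname{sgn}\langle\psi|B|\psi\rangle$ is a sum of at most $2\ell^{D-1}$ independent symmetric terms bounded by $2$.

The $\ell^D$ values $\langle\psi|B|\psi\rangle$ are linear forms in $B$, so they have at most $(2\ell^D+1)^{d^2}$ sign patterns. Hoeffding's inequality and a union bound give a labeling for which all these sums are at most $C\sqrt{\ell^{D-1}\log\ell}$. Dividing by $\ell^D$ proves (iii), since $(D+1)/2=d-1/2$. ∎

*Corollary 1.* Apply Lemma 1 to $F/\sum_t\alpha_t$ with $\rho=\gamma/2$. By Markov's inequality and (1), the fraction of sample points with margin at most $\rho$ is at most

$$e^{\sum_t\alpha_t(\gamma/2-\gamma_t)}\le e^{-\gamma^2T},$$

because $\alpha_t\ge2\gamma_t\ge2\gamma$. If the run stops with $\epsilon_t=0$, that fraction is zero. ∎

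### Appendix C: Proofs of Theorem 2 and Corollary 2

*Part (i).* If $A=0$, Lemmas 3 and 5 give $\mu_k=0$ for odd $k$.

For the converse, $O^2=I$ and $\operatorname{Tr}O=0$ turn the right side of (A1) into

$$k!\,\big(is\langle u|O|v\rangle\big)^k(1+s^2)^{-k-d/2}.$$

For even $k$ this is even in $s$. Differentiating at $s=0$ shows that $q^j\perp V_k$ whenever $j$ is odd and $k$ is even. Thus, for odd $j$, the function $q(U\,\cdot)^j$ is a finite sum of odd harmonics.

Suppose $\mu$ vanishes on the odd harmonics. Its image under $q(U\,\cdot)$ is then a signed measure on $[-1,1]$ with zero odd moments. That measure is symmetric, so it annihilates every bounded odd Borel function. Both the sign and the expected majority of finitely many shots are such functions.

*Part (ii).* The element $\mu_k$ is an invariant polynomial of bidegree $(k,k)$. We apply the first fundamental theorem of invariant theory [20].

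For local unitaries, $\mu_k$ is a polynomial in $\operatorname{Tr}\rho_1=|\psi|^2$ and $\det\rho_1$, where $\rho_1$ is the $2\times2$ reduced state. For the orthogonal group, it is a polynomial in $|\psi|^2$ and $|\psi^{\mathsf T}\psi|^2$. In both cases the second generator has bidegree $(2,2)$.

For odd $k$, the polynomial $\mu_k$ is therefore divisible by $|\psi|^2$. It lies in $V_0\oplus\dots\oplus V_{k-1}$ as well as in $V_k$, so it is zero. Part (i) now applies. Equal class probabilities give $\mu(1)=0$, and different class distributions give $\mu\ne0$.

*Part (iii).* For smooth $f$ put $\Theta f=\sum_k(-1)^kP_kf$. Let $\mathcal Rf(\psi)$ be the average of $f$ over the states orthogonal to $\psi$. Wick's formula on $\psi^\perp$ gives

$$\mathcal Re_{u,v}(\psi)=\frac{k!}{(d-1)_k}\langle u|(I-\psi\psi^\dagger)|v\rangle^k=\frac{(-1)^kk!}{(d-1)_k}\,e_{u,v}(\psi).$$

Since $d$ is even,

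$$\frac{(d-1)_k}{k!}=\frac1{(d-2)!}\prod_{j=1}^{d/2-1}\big[k(k+d-1)+j(d-1-j)\big].$$

Hence $\Theta=Q(L)\mathcal R$ for a polynomial $Q$. This is the computation behind Helgason's inversion formula [21].

Let $\Omega$ be the support of the task, and suppose that $\tau=\min_{\psi,\chi\in\Omega}|\langle\psi|\chi\rangle|>0$. If $\phi\perp\psi$ and $\psi,\chi\in\Omega$, Bessel's inequality gives $\operatorname{dist}(\phi,\chi)\ge|\langle\psi|\chi\rangle|\ge\tau$.

Now let $f$ be smooth and vanish at distance greater than $\tau/2$ from $\Omega$. Then $\mathcal Rf$ vanishes near $\Omega$. So does $\Theta f$, because $Q(L)$ is a differential operator. Therefore

$$\mu(f)=\mu(f-\Theta f)=2\mu\Big(\sum_{k\text{ odd}}P_kf\Big).$$

By Lemma 5, (B1) holds for $Z_1$ on sums of odd harmonics. Thus $|\mu(f)|\le C\|f\|_*\|A\|_2$.

Every smooth function agrees on $\Omega$ with such an $f$, so $A=0$ forces $\mu=0$. If $\tau\ge\Delta$ and the task is $\Delta$-separated, the function of Lemma 4 gives $\|A\|_2\ge c\Delta^{d-1/2}$. ∎

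*Corollary 2.* Put $\xi=\sup_{h\in\mathcal H_O}\frac1n\sum_iy_ih(\psi_i)$. All the corresponding expectations are zero. Symmetrization and McDiarmid's inequality give $\xi^2\le C(d^2+\log(1/\delta))/n$ with probability at least $1-\delta$. It suffices to prove $\sum_t\gamma_t^2\le\xi^2T$. We may assume $\xi<1$, so that no $\epsilon_t$ is zero.

By Jensen's inequality, the left side of (1) is at least $e^{-\xi\sum_t\alpha_t}$. Thus $\sum_t\alpha_t\gamma_t\le\xi\sum_t\alpha_t$. The ratio $\alpha_t/\gamma_t$ increases with $\gamma_t$, so Chebyshev's sum inequality gives

$$\frac{\sum_t\gamma_t^2}{\sum_t\gamma_t}\le\frac{\sum_t\alpha_t\gamma_t}{\sum_t\alpha_t}\le\xi.$$

The claim follows from $(\sum_t\gamma_t)^2\le T\sum_t\gamma_t^2$. ∎

### Appendix D: Proof of Theorem 3

*Step 1: reduction to depolarizing noise.* Call a sequence of copies of $\mathcal E$ and single-qubit unitaries, starting with $\mathcal E$, a *word*. The noisy gate $R_{ZZ}(0)$ applies only $\mathcal E\otimes\mathcal E$. By appending such gates and single-qubit gates, we can replace $\mathcal E$ by any word. On Bloch vectors, $\mathcal E$ is affine, and its linear part has determinant in $(0,1)$.

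We first find a word that fixes the zero vector. For depolarizing noise and phase damping, $\mathcal E$ itself does. Amplitude damping acts as

$$(x,y,z)\mapsto\big(\sqrt{1-p}\,x,\ \sqrt{1-p}\,y,\ (1-p)z+p\big).$$

Apply it $m$ times to the zero vector, with rotations in between. Identity rotations give final length $1-(1-p)^m$. Rotating to the negative $z$-axis each time keeps the length at most $p$.

Since $p<p/(1-p)<1$ and $\mathrm{SO}(3)$ is connected, for large $m$ some choice of rotations gives length exactly $p/(1-p)$. Rotate this vector to the negative $z$-axis and apply $\mathcal E$ once more. The result is zero.

By polar decomposition, a further rotation makes the word act as a positive definite matrix $S$ with $\det S<1$. Let $G$ be a rotation that cyclically permutes an orthonormal eigenbasis of $S$. Then $(GS)^3=(\det S)I$. We may therefore assume that $\mathcal E$ multiplies Bloch vectors by a scalar $\eta\in(0,1)$. Write $\mathcal N_{ab}$ for this noise on qubits $a$ and $b$.

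*Step 2: reduction to global depolarizing noise.* We borrow the Euler cycles that Viola and Knill used for dynamical decoupling [22]. The Clifford group modulo phases is finite. It acts transitively on the nonidentity Pauli strings, up to sign. Take as generators the single-qubit Clifford gates, the gates $R_{ZZ}(\pi/2)$, and the gate $R_{ZZ}(0)$ on $(a,b)$.

The directed Cayley multigraph is connected, with equal in-degrees and out-degrees. It has an Euler cycle, which we start with the loop $R_{ZZ}(0)$ at the identity. Run the edge labels of this cycle as a noisy circuit.

At vertex $g$, an input Pauli string $\sigma$ has become a positive multiple of $g\sigma g^\dagger$. An edge with label $b$ entering $g$ contributes the factor $\eta^{n_b(g\sigma g^\dagger)}$. Here $n_b$ counts the nonidentity factors on the two qubits of the gate, and it is zero for single-qubit gates. The total exponent is

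$$\sum_b\sum_g n_b(g\sigma g^\dagger).$$

By transitivity it is the same for every $\sigma\ne I$. The circuit is therefore a channel $\mathcal G$ that fixes $I$ and multiplies all traceless matrices by one positive constant.

Deleting the first gate leaves a noisy circuit $\mathcal K$ with $\mathcal K\circ\mathcal N_{ab}=\mathcal G$. Appending $\mathcal K$ to any noisy gate on $(a,b)$ gives the ideal gate followed by $\mathcal G$. The channel $\mathcal G$ commutes with all unital channels and does not change the sign of $\langle Z_1\rangle$.

Up to phase, every unitary is a product of boundedly many single-qubit gates and $R_{ZZ}$ gates. Hence every unitary can be implemented up to a power of $\mathcal G$. This proves the first assertion.

*Step 3: splitting the spectrum.* The observable

$$B=\tfrac12(Z_1+Z_2)+\tfrac12(X_1X_2+Y_1Y_2)$$

has eigenvalues $\pm1$ with equal multiplicities. So $B=W^\dagger Z_1W$ for some unitary $W$. Implement $U$ as in Step 2, apply $\mathcal N_{12}$ once without correction, and then implement $W$. The observable measured on the input is a positive multiple of $U^\dagger O_\eta U$, where

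$$O_\eta=\tfrac\eta2(Z_1+Z_2)+\tfrac{\eta^2}2(X_1X_2+Y_1Y_2).$$

Its eigenvalues are $\pm\eta$, on $|00\rangle$ and $|11\rangle$, and $\pm\eta^2$, on $|01\rangle\pm|10\rangle$. ∎

### Appendix E: Proof of Lemma 5

Let $\lambda_1,\dots,\lambda_r$ be the distinct eigenvalues of $O$, with multiplicities $a_1,\dots,a_r$. Step 1 shows that no component vanishes when $r\ge3$. Steps 2 and 3 give the quantitative bound.

*Step 1: no component vanishes.* Let $r\ge3$ and $k\ge1$, and suppose $P_kh_I=0$. Put

$$\Lambda(w)=\prod_l(1-w\lambda_l),\qquad \varphi(w)=\prod_l(1-w\lambda_l)^{-a_l-k},\qquad M_j=\int_{i\mathbb R}w^j\varphi(w)\,dw.$$

At least $r-1$ eigenvalues are nonzero, so $\varphi(w)=O(|w|^{-(r-1)(k+1)})$. Thus $M_j$ converges absolutely for $0\le j\le k(r-1)-1$.

Choose a unit eigenvector $x_l$ for each $\lambda_l$. Let $u=\sum_l x_l$ and $v=\sum_l c_lx_l$ with $\sum_l c_l=0$. Then $u\perp v$, and (A2) applies by homogeneity. Moreover,

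$$\langle u|(I-wO)^{-1}|v\rangle=\sum_l\frac{c_l}{1-w\lambda_l}=\frac{w\,Q(w)}{\Lambda(w)},\qquad \deg Q\le r-2.$$

The linear map $(c_l)\mapsto Q$ is injective between spaces of dimension $r-1$, so every such $Q$ occurs. By (A2), $\int_{i\mathbb R}w^{k-1}Q^k\varphi\,dw=0$. Taking $Q=(1+tw)^{r-2}$ and expanding in $t$ gives

$$M_j=0\qquad\text{for }k-1\le j\le k(r-1)-1. \tag{E1}$$

We claim that $M_0=0$. For $k=1$ this is part of (E1). For $k\ge2$, (E1) covers $k(r-2)+1\ge r$ consecutive indices. For $1\le j\le k-1$, the function $w^j\Lambda\varphi$ tends to zero at infinity, and

$$(w^j\Lambda\varphi)'=w^{j-1}\varphi\cdot\Big[j\Lambda+w\sum_l(a_l+k-1)\lambda_l\frac{\Lambda}{1-w\lambda_l}\Big].$$

The bracket is a polynomial of degree at most $r$ with constant term $j\neq0$. Integrating along $i\mathbb R$ expresses $M_{j-1}$ as a linear combination of $M_j,\dots,M_{j+r-1}$. Descending from $j=k-1$ to $j=1$ gives $M_0=0$.

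However, $\varphi(is)$ is the characteristic function of $Y=\sum_l\lambda_lG_l$, where the $G_l$ are independent gamma variables of shapes $a_l+k$. By Fourier inversion, $M_0/(2\pi i)$ is the density of $Y$ at zero. Since $O$ has eigenvalues of both signs, $Y$ is a difference of two independent variables with bounded positive densities on $(0,\infty)$. Its density at zero is positive, a contradiction.

*Step 2: harmonics that cross the quadric at right angles.* Now let $r\ge3$ or $O=Z_1$. Since $O$ is indefinite, some state with $q(\psi)=0$ has positive weight $\omega_l$ in every eigenspace. At that state $O\psi\neq0$, so nearby $\{q=0\}$ is a smooth hypersurface of dimension $2d-3$. Let $\Sigma$ be a small compact patch of it on which all $\omega_l>0$, with surface measure $\nu$.

For $\psi\in\Sigma$ put

$$s_0=\|O\psi\|^{-1},\qquad \phi=s_0O\psi,\qquad u=\frac{\psi+i\phi}{\sqrt2},\qquad v=\frac{\psi-i\phi}{\sqrt2}.$$

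Both $(\psi,\phi)$ and $(u,v)$ are orthonormal pairs. Let $E_\psi=e_{u,v}/\|e_{u,v}\|$, and define

$$\Phi(s)=2\langle u|(I-isO)^{-1}|v\rangle,\qquad J_k(\psi)=\int_{\mathbb R}\frac{\Phi(s)^k\,ds}{s\det(I-isO)}.$$

By (A2), (A3) and Stirling's formula,

$$|\langle h_I,E_\psi\rangle|^2=\frac{(d)_{2k}}{\pi^24^k(d)_k^2}\,|J_k(\psi)|^2\ge c\,k^{1/2-d}\,|J_k(\psi)|^2. \tag{E2}$$

For $O=Z_1$ we have $\Phi(s)=2s/(1+s^2)$ and $\det(I-isO)=(1+s^2)^{d/2}$. For odd $k$ the integrand of $J_k$ is nonnegative. Restricting it to $[1,1+k^{-1/2}]$ gives $J_k\ge ck^{-1/2}$.

For $r\ge3$ we show that $\sqrt k\,J_k(\psi)$ has a nonzero limit. The matrix $W_s=(I+isO)(I-isO)^{-1}$ is unitary, and $u=W_{s_0}v$. Since $u\perp v$,

$$\Phi(s)=\langle u|W_s|v\rangle=\sum_l\pi_le^{i\vartheta_l(s)},$$

where

$$\pi_l=\tfrac12\omega_l(1+s_0^2\lambda_l^2),\qquad \vartheta_l(s)=2\arctan(s\lambda_l)-2\arctan(s_0\lambda_l).$$

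The $\pi_l$ are positive and sum to one. Differentiating gives

$$\Phi(s_0)=1,\qquad \Phi'(s_0)=i\sum_l\omega_l\lambda_l=0,\qquad \operatorname{Re}\Phi''(s_0)=-\sum_l\pi_l\vartheta_l'(s_0)^2<0.$$

If $|\Phi(s)|=1$, all the $e^{i\vartheta_l(s)}$ have a common value $\zeta$. Then

$$(1+is\lambda)(1-is_0\lambda)=\zeta\,(1-is\lambda)(1+is_0\lambda)$$

for at least three values of $\lambda$. Both sides have degree at most two in $\lambda$, so they agree identically. This forces $\zeta=1$ and $s=s_0$. As $s\to\pm\infty$, the terms $e^{i\vartheta_l(s)}$ for a positive and a negative eigenvalue have different limits. Hence $|\Phi|$ is bounded away from $1$ outside any neighborhood of $s_0$.

The function $\Phi(s)/(s\det(I-isO))$ is integrable, so the part of $J_k$ away from $s_0$ is exponentially small. Near $s_0$ we have $|\Phi(s)|\le e^{-\beta(s-s_0)^2}$ for some $\beta>0$. Substituting $s=s_0+x/\sqrt k$ and using dominated convergence gives

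$$\sqrt k\,J_k(\psi)\longrightarrow\frac1{s_0\det(I-is_0O)}\sqrt{\frac{2\pi}{-\Phi''(s_0)}}\ne0. \tag{E3}$$

*Step 3: almost orthogonality.* We first show that on $\Sigma$, the matrix $\psi\psi^\dagger$ is a Lipschitz function of $(uu^\dagger,vv^\dagger)$. Put $\Pi=uu^\dagger+vv^\dagger=\psi\psi^\dagger+\phi\phi^\dagger$.

For $O=Z_1$, we have $2\psi\psi^\dagger=\Pi-iO(uu^\dagger-vv^\dagger)$.

For $r\ge3$, the vectors $\psi,O\psi,O^2\psi$ are linearly independent. Therefore

$$H:=\Pi O(I-\Pi)O\Pi=\|(I-\Pi)O\phi\|^2\,\phi\phi^\dagger$$

has trace bounded away from zero on $\Sigma$, and $\psi\psi^\dagger=\Pi-H/\operatorname{Tr}H$.

Since $|\langle u|u'\rangle|\le e^{-\operatorname{dist}(u,u')^2/2}$, (A3) now gives $|\langle E_\psi,E_{\psi'}\rangle|\le e^{-ck\operatorname{dist}(\psi,\psi')^2}$. As $\Sigma$ has dimension $2d-3$,

$$\sup_{\psi\in\Sigma}\int_\Sigma|\langle E_\psi,E_{\psi'}\rangle|\,d\nu(\psi')\le Ck^{3/2-d}. \tag{E4}$$

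Put $b(\psi)=\langle h_I,E_\psi\rangle$ and $g=\int_\Sigma b(\psi)E_\psi\,d\nu\in V_k$. Then

$$\int_\Sigma|b|^2d\nu=\langle h_I,g\rangle\le\|P_kh_I\|\,\|g\|.$$

By (E4) and $2|b(\psi)b(\psi')|\le|b(\psi)|^2+|b(\psi')|^2$, we have $\|g\|^2\le Ck^{3/2-d}\int_\Sigma|b|^2d\nu$. Combining these bounds with (E2),

$$\|P_kh_I\|^2\ge c\,k^{d-3/2}\int_\Sigma|b|^2d\nu\ge\frac c{k^2}\int_\Sigma k\,|J_k(\psi)|^2\,d\nu.$$

For $O=Z_1$ this proves the lemma for every odd $k$. For $r\ge3$, Fatou's lemma and (E3) prove it for all large $k$. Step 1 covers the finitely many remaining degrees. ∎
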